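# An elementary proof of the Gaussian approximation in high dimensional log-concave estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkar, Dwivedi and Sahasrabudhe approximate by a Gaussian integral the conditional expectation of a vector reconstructed from a random projection. Their theorem assumes log-concavity and a tail condition, allows projections from dimension $n$ to dimension of order $\log n/\log\log n$, and has a constant reflecting the conditional covariance. Its proof invokes Klartag's central limit theorem for convex sets. We give a short proof which includes that central limit theorem and quotes only Prékopa's theorem and Gaussian concentration. The main step obtains a thin-shell estimate by averaging the midpoint inequality for a log-concave density over a Gaussian matrix.

*Keywords:* Gaussian approximations; Log-concave distributions; Random projections; Thin-shell estimates; Conditional expectations

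## 1. Introduction

Methods such as the ensemble Kalman filter compute conditional expectations as if the underlying laws were Gaussian. Borkar, Dwivedi and Sahasrabudhe [1] proposed a justification for a static version of this practice. Their main result [1, Theorem 3.5] concerns a log-concave pair $(X,Y)$ and a reconstruction $Y^*$ of $Y$ from a low dimensional random projection. Under a tail condition, it says that the conditional expectation of $Y^*$ is close to a Gaussian integral. The proof combines a covering argument with Klartag's central limit theorem [2, Theorem 1.3], and nearly all the difficulty lies in the latter. A simpler proof must therefore simplify this ingredient.

It has long been understood that typical projections are nearly Gaussian when the norm of the vector is concentrated [3–5]. For log-concave laws, such *thin-shell* estimates were first obtained by showing that a random marginal is almost spherically symmetric [2], an approach refined in [6,7]. Fresen [8] simplified it using Fourier inversion, nets and a study of radial profiles. He treats one dimensional marginals, with an exceptional probability that is a negative power of $\log n$, which is not enough for [1]. Stronger thin-shell estimates come from stochastic localization [9,10]. The short recent proofs of Chen and Klartag [11] and E. Milman [12] give the sharp thin-shell inequality and the Kannan–Lovász–Simonovits bound, respectively. They rest on the moment measure theorem and on regularity for the Monge–Ampère equation.

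Our proof needs none of this machinery. We apply the inequality $f(y)f(y')\le f((y+y')/2)^2$ to the density of a noisy Gaussian projection and average both sides exactly. This gives a thin shell. A separating hyperplane then turns weak approximation into approximation in total variation, and Fubini's theorem replaces the covering argument.

Several ingredients are borrowed. The use of log-concavity of a smoothed random marginal is Klartag's idea [2]. Averaging the square of such a density by means of two independent copies, with a weight $\|y\|^p$, appears in Reeves [13, Lemma 7]; the case $s=0$ of (3) below is an instance of his computation. Section 3 follows the familiar concentration scheme for random projections (see [2,14]). The passage from weak to total variation distance for log-concave laws is studied in [15], and the separation argument we use for it is classical (see, e.g., [8]). The step we have not found elsewhere is inequality (4) and the resulting proof of Theorem 2.3.

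Section 2 proves the thin-shell estimate. Section 3 derives the central limit theorem and then the main result, Theorem 3.4. Remark 2 compares it with the statement in [1].

Throughout, $\|\cdot\|$ is the Euclidean norm, $\gamma_k$ is the standard Gaussian density on $\mathbb R^k$, and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letter $C$ denotes universal constants, which may change from line to line.

### 1.1. Outline of the problem

Let $(X,Y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ with $n_2\ge3$, and let $\check X$ be the orthogonal projection of $X$ on a fixed subspace of dimension $k_1$. We assume:

**(H1)** The conditional law $\Psi_x$ of $Y$ given $\check X=x$ has a log-concave density.

By (F1) below, this holds for almost every $x$ when $(X,Y)$ has a log-concave density, as in [1, Section 3]. We discard the exceptional null set.

Let $V$ be a uniformly distributed $k_2$-dimensional subspace of $\mathbb R^{n_2}$, independent of $(X,Y)$, and let $P_V$ be the orthogonal projection on it. The reconstruction is $Y^*=h(P_VY)$, where $h=h_V:V\to\mathbb R^{n_2}$ is Borel jointly in $V$ and its argument. In [1], $h$ is given by $\ell^1$ minimization. Conditional expectations are taken with $V$ held fixed.

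Let $\bar\Psi(\cdot|x)$ be the image of $\Psi_x$ under $P_V$, and let $\phi(\cdot|x)$ be the Gaussian law with the same mean and covariance. The aim is to compare $E[Y^*|\check X]$ with $\int h(y)\,\phi(dy|\check X)$.

We use two classical facts.

**(F1)** (Prékopa [16].) Marginals of integrable log-concave functions are log-concave. Hence surjective linear images and convolutions of log-concave densities are log-concave, and so is the tail function $P(T>t)$ of a real variable $T$ with a log-concave density.

**(F2)** (Gaussian concentration [17, Theorem 5.6].) If $G$ is a standard Gaussian vector and $F$ is $\ell$-Lipschitz, then
$$P\big(F(G)>EF(G)+\ell t\big)\le e^{-t^2/2}\qquad(t>0).$$
Integrating this bound for $\pm F$ gives $E|F(G)-EF(G)|\le3\ell$.

A *Gaussian matrix* has independent standard normal entries. We regard it as a Gaussian vector for the Hilbert–Schmidt norm.

## 2. Thin shells

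**Definition 2.1.** The *effective rank* of a random vector with covariance $\Sigma$ is $r=\operatorname{tr}\Sigma/\|\Sigma\|_{op}$. The vector is *normalized* if it has mean zero and $\operatorname{tr}\Sigma=1$.

In $\mathbb R^n$ we have $1\le r\le n$, with $r=n$ in the isotropic case. A normalized vector $W$ satisfies $E\langle W,\theta\rangle^2\le\|\theta\|^2/r$.

We first recall the one dimensional case of Borell's lemma [18], with its proof.

**Lemma 2.2.** *If a real random variable $T$ has a log-concave density and $ET^2\le1$, then $Ee^{|T|/8}\le3$.*

**Proof.** The function $S(t)=P(T>t)$ is log-concave. Chebyshev's inequality gives $S(-2)\ge3/4$ and $S(2)\le1/4$. Hence $S(t)\le\frac14 3^{-(t-2)/4}\le e^{-t/4}$ for $t\ge2$. The same applies to $-T$. Since $2e^{-1/2}>1$, we get $P(|T|>t)\le2e^{-t/4}$ for all $t\ge0$. Thus $Ee^{|T|/8}\le1+\frac14\int_0^\infty e^{-t/8}dt=3$. □

**Theorem 2.3.** *Let $W\in\mathbb R^n$ be normalized, with a log-concave density and effective rank $r$. Then*
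$$E\big|\|W\|^2-1\big|\le Cr^{-1/4}.$$

**Proof.** Put $m=\lfloor\sqrt r/16\rfloor$. The left side is at most $2$, so we may assume $m\ge3$. Let $W'$ be an independent copy of $W$, and set
$$u=1+\|W\|^2,\qquad v=1+\|W'\|^2,\qquad q=\langle W,W'\rangle,\qquad T=|q|/\|W'\|.$$
Lemma 2.2, applied conditionally on $W'$, gives the first of the bounds
$$Ee^{2mT}\le3,\qquad Eu^2\le C. \tag{1}$$
It also gives $EW_i^4\le C(EW_i^2)^2$. The second bound follows, since $(E\|W\|^4)^{1/2}\le\sum_i(EW_i^4)^{1/2}\le C$.

Let $G$ be an independent $m\times n$ Gaussian matrix and let $f(y)=E_W\gamma_m(y-GW)$. For each $G$, this function is log-concave by (F1). Therefore
$$f(e^{s/2}z)f(e^{-s/2}z)\le f(\cosh(s/2)z)^2\qquad(s\in\mathbb R,\ z\in\mathbb R^m).$$
Multiply by $\|z\|^m$, integrate, and rescale $z$ on the right. This gives
$$J(s):=E_G\int_{\mathbb R^m}f(e^{s/2}z)f(e^{-s/2}z)\|z\|^m\,dz\ \le\ \cosh(s/2)^{-2m}J(0). \tag{2}$$

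We now compute $J$. Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^m$. Given $W,W'$, the vector $(GW+\xi,GW'+\xi')$ consists of $m$ independent centered Gaussian pairs with covariance $\left(\begin{smallmatrix}u&q\\q&v\end{smallmatrix}\right)$. With $\Delta=uv-q^2$, it follows that
$$E_G[f(y)f(y')]=(2\pi)^{-m}E\left[\Delta^{-m/2}\exp\left(-\frac{v\|y\|^2+u\|y'\|^2-2q\langle y,y'\rangle}{2\Delta}\right)\right].$$
Define $D=\frac12\log(u/v)$, and define $\alpha$ by $\sinh\alpha=q/\sqrt\Delta$, so that $\cosh\alpha=\sqrt{uv/\Delta}$. At $(y,y')=(e^{s/2}z,e^{-s/2}z)$, the exponent equals $-\|z\|^2A(s)/\sqrt\Delta$, where
$$A(s)=\cosh\alpha\,\cosh(s-D)-\sinh\alpha .$$
By scaling, $\int_{\mathbb R^m}\|z\|^me^{-a\|z\|^2}dz$ is proportional to $a^{-m}$. So the powers of $\Delta$ cancel, and Tonelli's theorem gives
$$J(s)=b_m\,E[A(s)^{-m}], \tag{3}$$
with $b_m>0$ depending only on $m$.

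The Cauchy–Schwarz inequality gives $\Delta\ge\|W'\|^2$, so $|\alpha|\le|\sinh\alpha|\le T$. Hence
$$e^{-T}\le A(s)\le e^T\cosh(s-D).$$
Use the upper bound on the left of (2) and the lower bound on the right. With (1) and (3), we obtain
$$E\big[e^{-mT}\cosh(s-D)^{-m}\big]\le3\cosh(s/2)^{-2m}\qquad(s\in\mathbb R). \tag{4}$$

Multiply (4) by $\sinh^2s$ and integrate in $s$. On the left, convexity of $\sinh^2$, evenness of $\cosh$ and the bound $\cosh s\le e^{s^2/2}$ give
$$\int_{\mathbb R}\frac{\sinh^2(D+s)}{\cosh^ms}\,ds\ge\sinh^2D\int_{\mathbb R}\frac{ds}{\cosh^ms}\ge\sqrt{\frac{2\pi}m}\,\sinh^2D.$$
On the right, substitute $x=\sinh(s/2)$ and use $(1+x^2)^{m/3}\ge1+mx^2/3$:
$$\int_{\mathbb R}\frac{\sinh^2s\,ds}{\cosh(s/2)^{2m}}=8\int_{\mathbb R}\frac{x^2\,dx}{(1+x^2)^{m-1/2}}\le8\int_{\mathbb R}\frac{x^2\,dx}{(1+mx^2/3)^2}=Cm^{-3/2}.$$
Thus $E[e^{-mT}\sinh^2D]\le C/m$.

Finally, $u-v=2\sqrt{uv}\sinh D$. Two applications of the Cauchy–Schwarz inequality, together with (1), give
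$$(E|u-v|)^2\le4E[e^{-mT}\sinh^2D]\;E[uv\,e^{mT}]\le\frac Cm\,Eu^2\,(Ee^{2mT})^{1/2}\le\frac Cm.$$
Since $E|\|W\|^2-1|=E|u-Ev|\le E|u-v|$, the claim follows. □

**Remark 1.** For isotropic vectors this gives a shell of width $O(n^{1/4})$ about the radius $\sqrt n$. That order was first reached by Lee and Vempala [9], using stochastic localization. The optimal order is $O(1)$ [10,11], but any power of $r$ in Theorem 2.3 would suffice below.

## 3. Nearly Gaussian projections

A log-concave density can be bounded from below by its local averages, as follows.

**Lemma 3.1.** *Let $f$ be a log-concave density on $\mathbb R^k$, and let $\psi$ be a probability density vanishing outside $(-\delta,\delta)^k$. For every $y$ there is $\omega\in\{-\delta,\delta\}^k$ such that*
$$f(y)\ge\int f(z)\psi(z-y-\omega)\,dz.$$

**Proof.** The set $\{f>f(y)\}$ is convex and does not contain $y$. Hence there is $\theta\ne0$ such that $f(z)\le f(y)$ whenever $\langle z-y,\theta\rangle>0$. Take $\omega_i=\delta$ if $\theta_i\ge0$ and $\omega_i=-\delta$ otherwise. Then the cube $y+\omega+(-\delta,\delta)^k$ lies in this half-space. □

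**Theorem 3.2.** *Let $W\in\mathbb R^n$ have a log-concave density and effective rank $r$. Let $W^\circ$ be Gaussian with the same mean and covariance. Let $V$ be a uniformly distributed $k$-dimensional subspace, $1\le k\le n$. For every $t>0$, with probability at least $1-2e^{-rt^2/2}$ over $V$,*
$$d_{TV}(P_VW,P_VW^\circ)\le Ck\,(r^{-1/4}+t)^{1/(2k+2)}.$$

**Proof.** By translation and scaling, we may assume that $W$ is normalized. Let $G$ be a $k\times n$ Gaussian matrix and let $Z$ have density $\gamma_k$. Almost surely $G$ has rank $k$, and then, for fixed $G$, the vector $GW$ has a log-concave density $f$. Put
$$\tau=r^{-1/4}+t,\qquad\delta=2\tau^{1/(2k+2)},\qquad\psi(z)=\prod_{i=1}^k\delta^{-1}(1-|z_i|/\delta)_+ .$$
The probability density $\psi$ is Lipschitz with constant $\ell=\sqrt k\,\delta^{-k-1}$. With $B=[-1/\delta,1/\delta]^k$, define
$$e_z(G)=E_W\psi(GW-z)-E\psi(Z-z),\qquad F(G)=\sum_{\omega\in\{-\delta,\delta\}^k}\int_B|e_{y+\omega}(G)|\,dy.$$

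We first bound the total variation distance in terms of $F$. Let $g(y)=\prod_i\gamma_1(|y_i|+2\delta)$. This is a lower bound for $\gamma_k$ on the cube $y+[-2\delta,2\delta]^k$, so $E\psi(Z-y-\omega)\ge g(y)$ for every $\omega$. Lemma 3.1 therefore gives
$$\min\{f(y),\gamma_k(y)\}\ge g(y)-\sum_\omega|e_{y+\omega}(G)|.$$
Also, since $P(|Z_1|<2\delta)\le2\delta$ and $P(|Z_1|>1/\delta)\le\delta$,
$$\int_Bg=P\big(2\delta\le|Z_i|\le2\delta+1/\delta\text{ for all }i\big)\ge1-3k\delta.$$
Consequently
$$d_{TV}(GW,Z)=1-\int\min\{f,\gamma_k\}\le3k\delta+F(G). \tag{5}$$

Next we bound $F$. For every matrix $H$ we have $E\|HW\|\le\|H\|_{HS}/\sqrt r$, so each $e_z$ is $\ell/\sqrt r$-Lipschitz. For fixed $W$, the vector $GW$ has the law of $\|W\|Z$. Thus Theorem 2.3 gives
$$|E_Ge_z|\le\ell\,E\|Z\|\;E\big|\|W\|-1\big|\le C\ell\sqrt k\,r^{-1/4}.$$
By (F2), $E_G|e_z|\le C\ell\sqrt k\,r^{-1/4}$ as well.

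The sum and integral defining $F$ have total mass $(4/\delta)^k$. Put $K=k(2/\delta)^{2k+1}$, which is at least $(4/\delta)^k\ell\sqrt k$. Then $F$ is $K/\sqrt r$-Lipschitz and $EF\le CKr^{-1/4}$. By (F2), $F\le CK\tau$ with probability at least $1-e^{-rt^2/2}$. Our choice of $\delta$ makes $K\tau=k\delta/2$. So, with the same probability, (5) gives
$$d_{TV}(GW,Z)\le Ck\delta. \tag{6}$$

The vector $W^\circ$ is also normalized and log-concave with effective rank $r$, so (6) applies to it too. Hence $d_{TV}(GW,GW^\circ)\le Ck\delta$ with probability at least $1-2e^{-rt^2/2}$.

The row space $V$ of $G$ is uniformly distributed. Moreover, $G=GP_V$, and $G$ maps $V$ bijectively onto $\mathbb R^k$. Therefore $d_{TV}(GW,GW^\circ)=d_{TV}(P_VW,P_VW^\circ)$. □

The isotropic case $r=n$ of the next statement gives Klartag's theorem [2, Theorem 1.3].

**Corollary 3.3.** *In the setting of Theorem 3.2, let $n\ge3$, $\varepsilon>0$ and $k\le\varepsilon^2\log n/\log\log n$. With probability at least $1-e^{-n^{0.99}}$,*
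$$d_{TV}(P_VW,P_VW^\circ)\le C(n/r)^{1/8}\varepsilon .$$

**Proof.** Put $a=k\log\log n/\log n$, so that $a\le\varepsilon^2$. If $a>1/800$, the claim follows from $d_{TV}\le1\le29\sqrt a$.

Otherwise take $t=2\sqrt{n/r}\;n^{-1/200}$. Then $r^{-1/4}\le t$ and $2e^{-rt^2/2}=2e^{-2n^{0.99}}\le e^{-n^{0.99}}$. Since $4\le2k+2\le4k$, the bound in Theorem 3.2 is at most $C(n/r)^{1/8}k\,n^{-1/(800k)}$. Using $\log\log n>1/11$, we have
$$k\,n^{-1/(800k)}=k(\log n)^{-1/(800a)}\le\frac{k}{\log n}\le11a\le11\varepsilon.\qquad\square$$

We return to the setting of Section 1.1. Given $\eta_3>0$, choose $C_0$ with $P(\|\check X\|\ge C_0)\le\eta_3$. The tail condition is the following.

**(H2)** There are $K_2,\eta_4>0$ such that, for all $V$ and $\|x\|<C_0$,
$$\int\|h\|\,I\{\|h\|>K_2\}\,d\mu<\eta_4\qquad\text{for }\mu=\bar\Psi(\cdot|x)\text{ and }\mu=\phi(\cdot|x).$$

Let $\Sigma_x$ be the covariance matrix of $\Psi_x$. We measure its departure from isotropy by
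$$\kappa=\sup_{\|x\|<C_0}\frac{n_2\|\Sigma_x\|_{op}}{\operatorname{tr}\Sigma_x}\in[1,n_2].$$
This is at most the supremum of the condition numbers of these matrices.

**Theorem 3.4.** *Assume (H1) and (H2). Let $\varepsilon>0$ and $1\le k_2\le\varepsilon^2\log n_2/\log\log n_2$, and let $k_1$ be arbitrary. Put $\lambda=C\kappa^{1/8}$, with $C$ a suitable universal constant. Then*
$$\left\|E[Y^*|\check X]-\int h(y)\,\phi(dy|\check X)\right\|<2\eta_4+K_2\varepsilon\lambda \tag{7}$$
*with probability at least $1-\eta_3-e^{-n_2^{0.99}}$ over $\check X$ and $V$.*

**Proof.** Fix $x$ with $\|x\|<C_0$. Apply Corollary 3.3 to $\Psi_x$. Outside a set of subspaces of measure at most $e^{-n_2^{0.99}}$, we get
$$d_{TV}\big(\bar\Psi(\cdot|x),\phi(\cdot|x)\big)\le\varepsilon\lambda/2.$$
For such a subspace, the integrals of $hI\{\|h\|\le K_2\}$ against these two laws differ in norm by at most $K_2\varepsilon\lambda$. By (H2), the remaining part of $h$ contributes less than $\eta_4$ to each integral. Since $E[Y^*|\check X=x]=\int h\,d\bar\Psi(\cdot|x)$, this proves (7) at $x$.

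As $V$ and $\check X$ are independent, Fubini's theorem bounds the probability of failure by $P(\|\check X\|\ge C_0)+e^{-n_2^{0.99}}$. □

**Remark 2.** Theorem 3.5 of [1] assumes $k_1\le n_1^{c_1}$ and $k_2\le c\varepsilon^2\log n/\log\log n$. Here $c\le1$ is a small universal constant, and we read $n$ as $n_2$, the dimension of the vector being projected. It asserts, for some $\lambda,K_1>0$, the error bound and probability
$$(K_1+K_2L)\eta_2+4\eta_4+K_2\varepsilon\lambda,\qquad1-\eta_3-(4C_0/\eta_2)^{k_1}e^{-cn_2^{0.99}}.$$
In these expressions $L$ is a Lipschitz constant for the conditional law. The number $\eta_2$ is a covering radius, and the covering bound used in [1] requires $\eta_2\le4C_0$. Theorem 3.4 gives a smaller error with at least this probability, for every $K_1>0$. It needs neither the Lipschitz assumption nor the restriction on $k_1$. Three points of comparison need comment.

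(i) The constant $\lambda$ is left unspecified in [1], where it accounts for the non-isotropic conditional law. The assertion has content only if $\lambda$ is controlled, since $\lambda=2/\varepsilon$ would make it trivial. Our $\lambda$ depends only on $\kappa$, and is universal when the conditional covariances are multiples of the identity.

(ii) Condition (H2) is assumption (A3) of [1], except that the Gaussian integral there is printed with $I\{\|y\|>K_2\}$ in place of $I\{\|h(y)\|>K_2\}$. The printed version is also covered. The $\ell^1$ reconstruction satisfies $\|h(y)\|\le\Lambda\|y\|$ for some $1\le\Lambda\le\sqrt{n_2}$, because $y$ itself is feasible in the minimization. The printed condition then implies (H2) with $\Lambda K_2$ in place of $K_2$. So (7) holds under that condition with $\Lambda\lambda$ in place of $\lambda$.

(iii) If the subspace defining $\check X$ is also drawn independently at random, condition on it. The same proof applies, with (H2) and the supremum defining $\kappa$ ranging over that subspace too.

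**Remark 3.** Some dependence on the covariance is unavoidable in Corollary 3.3. Take $W=(U,\sigma Z)$, where $U$ is uniform on $[-1,1]$ and $Z$ is an independent standard Gaussian vector in $\mathbb R^{n-1}$. As $\sigma\to0$, almost every one dimensional projection of $W$ tends to a uniform law, however large $n$ is. This is why we work with the effective rank. An affine reduction to the isotropic case would change the distribution of $V$.

## 4. Concluding remarks

Inequality (4) supplies the high dimensional geometry in the proof. The rest consists of Gaussian concentration, a separating hyperplane and a truncation.

We have aimed at the range of dimensions in [1]. The argument as written does not recover the polynomial range of $k$ in [6] or the optimal thin-shell estimates of [10,11]. The separate sparse reconstruction estimate [1, Theorem 2.2], which compares with $E[Y|X]$, is neither used nor reproved here.

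## References

[1] V.S. Borkar, R. Dwivedi, N. Sahasrabudhe, Gaussian approximations in high dimensional estimation, Systems Control Lett. 92 (2016) 42–45.

[2] B. Klartag, A central limit theorem for convex sets, Invent. Math. 168 (2007) 91–131.

[3] V.N. Sudakov, Typical distributions of linear functionals in finite-dimensional spaces of high dimension, Soviet Math. Dokl. 19 (1978) 1578–1582.

[4] P. Diaconis, D. Freedman, Asymptotics of graphical projection pursuit, Ann. Statist. 12 (1984) 793–815.

[5] M. Anttila, K. Ball, I. Perissinaki, The central limit problem for convex bodies, Trans. Amer. Math. Soc. 355 (2003) 4723–4735.

[6] B. Klartag, Power-law estimates for the central limit theorem for convex sets, J. Funct. Anal. 245 (2007) 284–310.

[7] O. Guédon, E. Milman, Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures, Geom. Funct. Anal. 21 (2011) 1043–1068.

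[8] D.J. Fresen, A simplified proof of CLT for convex bodies, arXiv:1907.06785; Proc. Amer. Math. Soc. 149 (2021) 345–354.

[9] Y.T. Lee, S.S. Vempala, Eldan's stochastic localization and the KLS conjecture: Isoperimetry, concentration and mixing, Ann. of Math. 199 (2024) 1043–1092.

[10] B. Klartag, J. Lehec, Thin-shell bounds via parallel coupling, 2025, arXiv:2507.15495.

[11] Y. Chen, B. Klartag, Digesting the proof of the sharp thin-shell inequality, 2026, arXiv:2607.23307.

[12] E. Milman, Presenting a simple proof of the KLS theorem via the moment map, 2026, arXiv:2612.30976.

[13] G. Reeves, Conditional central limit theorems for Gaussian projections, arXiv:1612.09252.

[14] E. Meckes, Projections of probability distributions: A measure-theoretic Dvoretzky theorem, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math., vol. 2050, Springer, 2012.

[15] E.S. Meckes, M.W. Meckes, On the equivalence of modes of convergence for log-concave measures, arXiv:1312.3094.

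[16] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[17] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.

[18] C. Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974) 239–252.
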